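# Monotone Priorities With and Without a Deployment Order: Sharp Characterizations of Contract-Specific Sequencing

Claude

*Autonomous unpublished manuscript*

## Abstract

Smart contracts may wish to constrain the order of the transactions that use them. Durvasula (2026) proposed five axioms for such rights, and claimed that they single out the rights behind the Monotone Priority System when contracts never reference later contracts. Once a definition is repaired so that the axioms can be satisfied, this claim fails. We prove sharp replacements, assuming finite call traces, infinitely many contracts, and fresh calls with any prescribed finite set of references.

First, we remove the deployment order. Among assignments of calls to contracts that keep mutual recursion inside one contract, we identify exactly those at which the axioms can hold. When imposed on all of these, the axioms determine the rights of any finite set of contracts, up to constraints that one fixed tie-breaking rule satisfies. Second, on the original domain, we find the greatest system satisfying the axioms, which grants strictly more rights. Third, on that domain, we find the greatest systems when either or both of two negotiable axioms are dropped. Recognizing their finitely described choices is coNP-complete, whereas it takes polynomial time under all five axioms.

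## 1 Introduction

### 1.1 Contract-Specific Sequencing

The outcome of a block depends on the order of its transactions, and that order is usually chosen by a block producer. Applications often have requirements of their own. An order book may want cancellations to precede fills, and a lending market may want price updates to precede liquidations. Protocols can restrict the producer through order fairness [KZGJ20] or through sequencing rules for a particular exchange [FP22]. They can also give every contract the right to impose constraints. The difficulty is that one transaction may pass through many contracts, whose demands may conflict.

Durvasula [Dur26] introduced an axiomatic model of these rights, together with the Monotone Priority System. In that system, each function call receives an integer priority no greater than that of any call it references, and blocks are sorted by priority. The associated rights system $\mathbb R^*$ lets a contract order its own calls, and passes each delay on to the callers of the delayed call. The main theorem of [Dur26] asserts that $\mathbb R^*$ is the only system satisfying Existence, Priority, Extension, Reducibility, and Independence of Irrelevant Calls. It assumes a deployment order in which no contract references a later one, which excludes callbacks.

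The closest subsequent work is by Canidio [Can26], who lets applications submit conflicting rankings and studies which can be protected against an attacker. That work does not characterize the systems satisfying the five axioms. Our goal is to determine what these axioms imply, both with and without a deployment order.

### 1.2 Deference: An Additional Sequencing Right

Consider an oracle with two calls, `update` and `read`, and a lending contract whose call `liquidate` references `read`. The lender would like to require that `update` precede `liquidate`. It cannot do so under $\mathbb R^*$, because `update` belongs to another contract. We call such a constraint *deference*. Three systems, which differ only in the deference they allow, appear in our results.

> **Three Rights Systems**
>
> A contract may place a call $t$ before one of its own calls $c$, and hence before all callers of $c$, if:
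>
> - $\mathbb R^*$: the contract owns $t$;
> - $\mathbb R^\circ$: the contract owns $t$, or $c$ calls $t$, directly or indirectly;
> - $\mathbb R^\dagger$: the contract owns $t$, or $c$ calls into the contract owning $t$, directly or indirectly.
>
> Each contract's constraints must form a strict partial order.

#### 1.2.1 Expressivity

With a deployment order, $\mathbb R^\dagger$ satisfies all five axioms. The oracle cannot contradict the lender, since it cannot reference the lender's calls. The uniqueness claim of [Dur26] therefore fails, after the necessary repair described in Section 2.2. We prove that every system satisfying the axioms is contained in $\mathbb R^\dagger$. This and our other characterizations use a richness assumption, stronger than that of [Dur26], under which a fresh call can reference any prescribed finite set of calls.

Without a deployment order, some assignments of calls to contracts make the axioms contradictory. Provided that mutual recursion stays inside a contract, we show that a single kind of cycle is the only obstruction. Our main theorem concerns the domain of all assignments without such a cycle. If the same five axioms hold throughout this domain, then the system is contained in $\mathbb R^\circ$, and any finite set of contracts can jointly exercise all of their $\mathbb R^*$ rights. The remaining freedom cannot be removed, since both $\mathbb R^*$ and $\mathbb R^\circ$ satisfy the axioms there.

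#### 1.2.2 Simplicity

The difference between $\mathbb R^*$ and $\mathbb R^\circ$ concerns only ties. Under monotone priorities, a callee already has at least the priority of its caller. A builder who sorts by priority, and breaks ties in favor of smaller call traces, satisfies every additional constraint in $\mathbb R^\circ$ without inspecting it. In this sense, the five axioms on the larger domain characterize the Monotone Priority System up to tie-breaking.

The larger system $\mathbb R^\dagger$ can also be implemented by monotone priorities. As long as finitely many calls have been deployed, these can be assigned at deployment and need no revision when later contracts arrive.

### 1.3 Alternate Designs

Durvasula regards Reducibility and Independence of Irrelevant Calls as negotiable, and asks about systems that give up an axiom. On the original domain, we determine the greatest system for each way of keeping or dropping these two. With both axioms, one can check in polynomial time whether finitely described choices are permitted. If either is dropped, this problem becomes coNP-complete.

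Section 2 gives the model. Section 3 identifies the largest domain (Theorem 1), proves uniqueness up to tie-breaking on it (Theorem 2), and treats the original domain (Theorem 3). Section 4 shows that each axiom is needed (Theorem 4) and studies the negotiable axioms (Theorems 5 and 6). Section 5 gives the implementations (Theorem 7), and Section 6 discusses open directions.

## 2 Model

### 2.1 Calls, Contracts, and References

We use the framework of [Dur26]. Let $\mathbb C$ be a set of calls and $\mathbb X$ a set of contracts. Each call $c$ directly references a set $r(c)\subseteq\mathbb C$. Its *trace* $T(c)$ consists of $c$ itself and every call reachable from $c$ by references. A call is a *leaf* if it has no references. A set $K\subseteq\mathbb C$ is *closed* if $T(c)\subseteq K$ for every $c\in K$. We assume the following throughout.

**Assumption 1 (Richness).** The set $\mathbb X$ is infinite and every trace is finite. For every finite $F\subseteq\mathbb C$, infinitely many calls $w$ satisfy $r(w)=F$.

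This implies the richness assumption of [Dur26], which supplies fresh callers without controlling their other references. It holds, for example, if calls are generated inductively as pairs $(n,F)$, where $n\in\mathbb N$ is a name and $F$ is a finite set of earlier calls to be referenced.

A *parent map* is a map $p:\mathbb C\to\mathbb X$ that gives mutually recursive calls the same parent: $T(c)=T(c')$ implies $p(c)=p(c')$. Write $\mathbb C_x=p^{-1}(x)$ when $p$ is understood. A call $c$ *touches* $x$ if $T(c)$ meets $\mathbb C_x$.

The map $p$ is *deployable* if there is a total order $\le_D$ on $\mathbb X$ such that $c'\in T(c)$ implies $p(c')\le_D p(c)$, and every contract that is not last owns finitely many calls. These are the maps considered in [Dur26]. They automatically keep mutual recursion inside one contract.

**Definition 1 (Consistency).** A *conflict cycle* consists of $k\ge2$ distinct contracts $x_i$ and calls $a_i,b_i\in\mathbb C_{x_i}$, indexed modulo $k$, such that
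$$b_i\notin T(a_i)\quad\text{and}\quad b_i\in T(a_{i+1})\qquad\text{for all }i.$$
A parent map is *consistent* if it has no conflict cycle.

Conflict cycles are analogous to the critical loops that obstruct individual rights in social choice [Gib74, Suz78]. Every deployable map is consistent, because a conflict cycle would give $x_i<_D x_{i+1}$ for all $i$.

For a closed set $K$ whose calls have been assigned parents, the *dependency graph* $D(K)$ has an arc $x\to y$ whenever $x\ne y$ and a call of $x$ in $K$ references a call of $y$. Our proofs will prescribe parents on a finite set and then use the following lemma.

**Lemma 1 (Completion).** *Let $K$ be finite and closed, and let $q:K\to\mathbb X$ give mutually recursive calls the same parent. Extend $q$ by assigning all other calls to one contract $\omega\notin q(K)$. This completion is a parent map, and all of its conflict cycles lie in $K$. It is deployable if $D(K)$ is acyclic.*

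*Proof.* Since $K$ is closed, mutually recursive calls lie both inside or both outside $K$. If a conflict cycle had $x_i=\omega$, then $b_i\notin K$, and so $a_{i+1}\notin K$. This would give $x_{i+1}=\omega$, contrary to distinctness. If $D(K)$ is acyclic, order the contracts so that its arcs point to earlier contracts and $\omega$ is last. ∎

For example, let $K=\{f,g,h\}$, where $f$ references $g$ and $g$ references $h$. Assign $f,h$ to one contract and $g$ to another. The completion of this callback is consistent but not deployable.

### 2.2 Rights Systems and Axioms

By an *order* we mean a strict partial order on $\mathbb C$. A *profile* is a vector of orders $(\succ_x)_{x\in\mathbb X}$. A *constraint* $t\succ_x t'$ requires $t$ to precede $t'$; we say that it starts at $t$ and ends at $t'$. A *rights system* on a domain of parent maps assigns a nonempty set of profiles $\mathbb R(p)$ to each $p$ in the domain. A system is the *greatest* with given properties if it has them and contains, at every $p$, every other system that has them.

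An order is *extension-closed* if $a\succ b$ and $b\in T(c)$ imply $a\succ c$. By irreflexivity, such an order satisfies
$$a\succ b\ \Longrightarrow\ b\notin T(a).\tag{1}$$
An order is *reducible for $x$* if $t\succ t'$ implies $t\succ c$ for some $c\in T(t')\cap\mathbb C_x$. A profile is extension-closed or reducible if each contract's order is. A strict partial order on $\mathbb C_x$ is *admissible* if it is extension-closed within $\mathbb C_x$.

Each axiom applies to every $p$ in the domain and every profile in $\mathbb R(p)$.

**Axiom 1 (Existence).** Every finite list of calls can be arranged to respect all constraints. Equivalently, the profile is *acyclic*: $\bigcup_x\succ_x$ has no cycle.

**Axiom 2 (Priority).** For every contract $x$ and admissible order on $\mathbb C_x$, some profile in $\mathbb R(p)$ has that order as the restriction of its $x$-component, and leaves all other components unchanged.

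**Axiom 3 (Extension).** The profile is extension-closed.

**Axiom 4 (Reducibility).** The profile is reducible.

**Axiom 5 (Independence of Irrelevant Calls, IIC).** If $t\succ_x t'$, and a map $p'$ in the domain agrees with $p$ on $T(t)\cup T(t')$, then some profile in $\mathbb R(p')$ also has $t\succ_x t'$.

On deployable maps, these are the axioms of [Dur26] with one repair. There, admissibility is intended to require only (1), and then Priority contradicts Extension. To see this, let a contract own distinct leaves $a,b$ and a call $c$ with $r(c)=\{b\}$. Priority would require an order whose restriction is exactly $\{(a,b)\}$, while Extension would add $(a,c)$. Our definition keeps exactly the orders that are compatible with Extension.

For $b\notin T(a)$, define
$$\langle a,b\rangle:=\{(a,c): b\in T(c)\}.$$
No pair here ends at $a$, so this is an extension-closed order. It is reducible for $p(b)$.

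An order is *standard for $x$* if it is extension-closed, is reducible for $x$, and has all its pairs starting in $\mathbb C_x$. Examples are the empty order and $\langle a,b\rangle$ with $a,b\in\mathbb C_x$.

**Lemma 2.**

1. *Each admissible order on $\mathbb C_x$ is the restriction of exactly one standard order.*
2. *Each extension-closed $\succ_x$ contains the standard order with the same restriction, which we call its core. If $\succ_x$ is reducible for $x$, its core consists exactly of its pairs starting in $\mathbb C_x$.*
3. *Under Priority and Extension, finitely many contracts can move from any profile in $\mathbb R(p)$ to one in which they have any prescribed cores, with all other components unchanged.*

*Proof.* Given an admissible $\succ^*$, put $t\succ t'$ when $t\succ^*c$ for some $c\in T(t')\cap\mathbb C_x$. By admissibility, this relation restricts to $\succ^*$, and so is irreflexive. If $a\succ b\succ c$, then $a\succ^*b\succ^*d$ for some $d\in T(c)$, which gives $a\succ c$. The resulting order is standard by construction.

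Every extension-closed order restricting to $\succ^*$ contains this order. If it is also reducible, each of its pairs starting in $\mathbb C_x$ belongs to this order. This proves the first two parts. For the third, apply Priority once to each of the contracts. ∎

## 3 A Unique Rights System, up to Tie-Breaking

We now define the three systems formally. Each consists of all extension-closed, reducible profiles in which every constraint $t\succ_x t'$ satisfies the indicated condition:
$$
\begin{aligned}
\mathbb R^*(p)&:\quad p(t)=x,\\
\mathbb R^\circ(p)&:\quad p(t)=x\ \text{ or }\ t\in T(t'),\\
\mathbb R^\dagger(p)&:\quad t'\text{ touches }p(t).
\end{aligned}
$$
Thus $\mathbb R^*(p)$ consists of all profiles of standard orders, and by Lemma 2 it is the system of [Dur26]. Reducibility implies that $t'$ touches $x$, so
$$\mathbb R^*(p)\subseteq\mathbb R^\circ(p)\subseteq\mathbb R^\dagger(p).$$

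Both inclusions can be strict. Take the completion of the example in Section 1.2, with `update` and `read` as leaves. It is deployable. The lender may choose $\langle\mathtt{read},\mathtt{liquidate}\rangle$ under $\mathbb R^\circ$ but not $\mathbb R^*$. It may choose $\langle\mathtt{update},\mathtt{liquidate}\rangle$ under $\mathbb R^\dagger$ but not $\mathbb R^\circ$.

### 3.1 Satisfaction

We first show that the consistent maps form the largest domain on which the axioms can hold.

**Theorem 1.**

1. *If a domain contains an inconsistent parent map, no system on it satisfies Existence, Priority, and Extension.*
2. *On any domain of consistent maps, $\mathbb R^*$ and $\mathbb R^\circ$ satisfy all five axioms.*
3. *On the domain of deployable maps, $\mathbb R^\dagger$ satisfies all five axioms.*

*Proof.* Given a conflict cycle, Lemma 2 lets the contracts $x_i$ simultaneously adopt the cores $\langle a_i,b_i\rangle$. Then $a_i\succ_{x_i}a_{i+1}$ for all $i$, violating Existence. This proves part 1. We split the rest into three lemmas.

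**Lemma 3.** *All three systems satisfy Priority, Extension, Reducibility, and IIC on any domain.*

*Proof.* Extension and Reducibility hold by definition. Priority holds because any component can be replaced by any standard order.

For IIC, suppose $t\succ_x t'$, and choose $c\in T(t')\cap\mathbb C_x$ with $t\succ_x c$. At $p'$, let $x$ choose $\langle t,c\rangle$, and let all other orders be empty. This profile is extension-closed and reducible, and it contains $t\succ_x t'$. The defining condition of the system holds for $(t,c)$ at $p'$, since it depends only on the parents of calls in $\{t\}\cup T(c)$. It then holds for every $(t,c')$ with $c\in T(c')$. ∎

**Lemma 4.** *If $p$ is consistent, every profile in $\mathbb R^\circ(p)$ is acyclic.*

*Proof.* We begin with $\mathbb R^*(p)$. Suppose that some profile in it has a cycle. Among all such profiles, choose a shortest cycle
$$a_1\succ_{x_1}a_2\succ_{x_2}\cdots\succ_{x_k}a_1.$$
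Then $k\ge2$ and $p(a_i)=x_i$. Choose $b_i\in T(a_{i+1})\cap\mathbb C_{x_i}$ with $a_i\succ_{x_i}b_i$. If the contracts were distinct, (1) would give a conflict cycle. Hence some contract $x$ occurs at least twice.

For each index $i$ with $x_i=x$, let $i^+$ be the next such index around the cycle. If $b_i\in T(a_{i^+})$ for all these $i$, then $a_i\succ_x a_{i^+}$ for all of them, and $\succ_x$ itself has a cycle. So $b_i\notin T(a_{i^+})$ for some $i$.

Replace the order of $x$ by the standard order $\langle a_{i^+},b_i\rangle$. Now $a_{i^+}\succ_x a_{i+1}$. The part of the old cycle from $a_{i+1}$ to $a_{i^+}$ uses no constraint of $x$, so it survives. We obtain a shorter cycle, a contradiction.

Next take a profile in $\mathbb R^\circ(p)$. Call a constraint $t\succ_x t'$ a *callee step* if $t\in T(t')$. By (1), such a step strictly increases the size of the trace. Every cycle therefore contains a step of another kind, and all steps of other kinds lie in the cores. Since cores are extension-closed, a core step followed by callee steps can be replaced by a single core step. A cycle would thus yield a cycle in a profile of $\mathbb R^*(p)$. ∎

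**Lemma 5.** *If $p$ is deployable, every profile in $\mathbb R^\dagger(p)$ is acyclic and satisfies*
$$t\succ_x t'\ \Longrightarrow\ p(t)\le_D x\le_D p(t').\tag{2}$$

*Proof.* Choose $c\in T(t')\cap\mathbb C_x$ with $t\succ_x c$. Then $c$ touches $p(t)$ and $t'$ touches $x$, which gives (2). Around a cycle, all these inequalities would be equalities. The cycle would then lie in a single contract's order, which is impossible. ∎

Together, these lemmas prove parts 2 and 3. ∎

Part 3 contradicts the uniqueness statement [Dur26, Theorem 2] for the repaired axioms. The gap is in Case 3.2.3 of its proof, which moves a fresh caller of $t'$ into the contract owning $t$. The resulting map need not be deployable, in which case IIC does not apply.

### 3.2 Uniqueness

We retain Durvasula's idea of adding a fresh caller. The new ingredient is its set of references. We make it reference almost all the relevant calls, which prevents it from lying on a conflict cycle.

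**Theorem 2 (Uniqueness up to tie-breaking).** *Let $\mathbb R$ satisfy the five axioms on the domain of all consistent parent maps. It suffices to assume Existence for lists of two calls. Then, for every consistent $p$:*

1. *$\mathbb R(p)\subseteq\mathbb R^\circ(p)$. Thus every constraint outside the core of a profile places a callee before one of its direct or indirect callers.*
2. *Every profile of $\mathbb R^*(p)$ agrees, on any given finite set of contracts, with the core of a profile in $\mathbb R(p)$.*

*In particular, $\mathbb R^\circ$ is the greatest such system. If finitely many contracts own calls under $p$, the cores of profiles in $\mathbb R(p)$ form exactly $\mathbb R^*(p)$.*

*Proof.* Part 2 follows from Lemma 2. The final assertions follow from the two parts and Theorem 1, since a contract with no calls has an empty core.

For part 1, suppose that a profile in $\mathbb R(p)$ has $t\succ_x t'$, where $y:=p(t)\ne x$ and $t\notin T(t')$. Define
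$$S:=T(t)\cup T(t'),\qquad U:=\{s\in S:t\in T(s)\}.$$
The set $U$ is disjoint from $T(t')$, so it lies in $T(t)$. Its members therefore have the same trace as $t$, and all belong to $y$. The set $S\setminus U$ is closed and contains $t'$.

By Richness, choose $w\notin S$ with $r(w)=S\setminus U$. Put $K:=S\cup\{w\}$. This set is closed, and
$$T(w)=K\setminus U.$$
Keep the parents of all calls in $S$, assign $w$ to $y$, and let $p'$ be the completion.

We claim that $p'$ is consistent. By Lemma 1, any conflict cycle lies in $K$. It must involve $w$, because $p$ is consistent.

*Case 1: $w=b_i$.* The only call in $K$ whose trace contains $w$ is $w$. Hence $a_{i+1}=w$ and $x_{i+1}=y=x_i$, a contradiction.

*Case 2: $w=a_i$.* Since $b_i\notin T(w)$, we have $b_i\in U$. Then $t\in T(b_i)\subseteq T(a_{i+1})$, so $a_{i+1}\in U$. Again $x_{i+1}=y=x_i$, a contradiction.

IIC therefore gives a profile in $\mathbb R(p')$ with $t\succ_x t'$. By Extension, it has $t\succ_x w$. Both $w$ and $t$ belong to $y$, and $t\notin T(w)$. Priority lets $y$ adopt the core $\langle w,t\rangle$ while the order of $x$ stays fixed. The resulting profile has $t\succ_x w$ and $w\succ_y t$, violating Existence for two calls. ∎

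Neither qualification in the conclusion can be removed. The callee constraints occur in $\mathbb R^\circ$. As for finiteness, the subsystem of $\mathbb R^*$ in which only finitely many orders are nonempty satisfies all five axioms, by the same proofs as Lemmas 3 and 4.

### 3.3 Deployable Maps

Theorem 2 demands the axioms on a larger domain than [Dur26] does. We next determine the greatest system when they are demanded only on the original domain.

**Theorem 3.** *On the domain of deployable maps, $\mathbb R^\dagger$ is the greatest system satisfying the five axioms. Containment in $\mathbb R^\dagger$ requires Existence only for lists of two calls.*

*Proof.* Satisfaction is Theorem 1. For containment, call a constraint $t\succ_x t'$ *safe* if, for every $v\in T(t)\setminus T(t')$ with $p(v)\ne x$, the graph $D(T(t)\cup T(t'))$ has a path of positive length from $p(t')$ to $p(v)$. A profile is safe if all its constraints are.

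**Lemma 6.** *Suppose a system on the deployable maps satisfies Priority, Extension, IIC, and Existence for two calls. Then all its profiles are safe.*

*Proof.* Suppose that $v$ witnesses that $t\succ_x t'$ is unsafe. Put $z:=p(v)$ and $S:=T(t)\cup T(t')$. Choose $w\notin S$ with $r(w)=\{t'\}$. Keep the parents on $S$ and assign $w$ to $z$.

The graph $D(S)$ is acyclic. Adding $w$ adds at most the arc $z\to p(t')$, which creates no cycle, by the choice of $v$. The completion $p'$ is therefore deployable.

By IIC and Extension, some profile at $p'$ has $t\succ_x w$. Since $v\notin T(w)$ and $z\ne x$, the contract $z$ can adopt the core $\langle w,v\rangle$ while this constraint remains. As $v\in T(t)$, this gives $w\succ_z t$, a contradiction. ∎

Now let $t\succ_x t'$ occur in a system as in the theorem. We must show that $t'$ touches $p(t)$. This follows from Reducibility if $p(t)=x$, and is immediate if $t\in T(t')$.

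Otherwise, apply safety with $v=t$. The last arc of the resulting path comes from a call $s\in T(t)\cup T(t')$ that references a call of $p(t)$ and has $p(s)>_D p(t)$. This inequality rules out $s\in T(t)$. Hence $s\in T(t')$, and $t'$ touches $p(t)$. ∎

One further condition eliminates deference on either domain. It is in the spirit of Gärdenfors's requirement that compatible rights can be combined [Gär81]. Say that $x$ *can impose* $(a,b)$ at $p$ if $a\succ_x b$ in some profile of $\mathbb R(p)$. A system satisfies *Chaining* if, whenever $x$ can impose $(t,b)$ and $(b,c)$, with $b,c\in\mathbb C_x$ and $c\notin T(t)$, it can also impose $(t,c)$. The system $\mathbb R^*$ has this property, using $\langle t,c\rangle$.

**Corollary 1 (Exact uniqueness).** *Suppose $\mathbb R$ satisfies the five axioms and Chaining, either on the deployable maps or on the consistent maps. Then $\mathbb R(p)\subseteq\mathbb R^*(p)$, with equality whenever finitely many contracts own calls under $p$.*

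*Proof.* If containment fails, Reducibility gives a constraint $t\succ_x b$ with $p(t)\ne x=p(b)$. Add a fresh leaf $c$ to $T(t)\cup T(b)$, assign it to $x$, and take the completion $p'$. This leaf adds no dependency arc. It lies on no conflict cycle, since within this finite set it neither references nor is referenced by any call. Thus $p'$ is in the domain.

At $p'$, the contract $x$ can impose $(t,b)$ by IIC and $(b,c)$ by Priority. By Chaining it can impose $(t,c)$. But $c$ does not touch $p'(t)$, contradicting Theorem 2 or Theorem 3. The equality now follows from Lemma 2. ∎

## 4 Independence

The independence examples in [Dur26] have only three or four calls and do not satisfy richness. The following examples apply in the setting of our uniqueness theorem.

**Theorem 4.** *For each of the five axioms, there is a system on the consistent maps that satisfies the other four and violates the conclusion of Theorem 2.*

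*Proof.* We omit each axiom in turn.

*Existence.* Allow all extension-closed, reducible profiles. The proof of Lemma 3 applies. A contract can now place a foreign leaf before its own leaf, which $\mathbb R^\circ$ forbids.

*Priority.* Allow only the empty profile. This violates part 2 of Theorem 2.

*Extension.* Let each contract choose an admissible order on its own calls, with no other constraints. Existence, Priority, and Reducibility are immediate. For IIC, restrict $\langle t,t'\rangle$ to the calls of $x$ at $p'$. Some of these profiles are not extension-closed.

*Reducibility.* Fix a contract $x_0$. Allow standard orders, and also let $x_0$ choose $\langle t,t'\rangle$ for any leaf $t$ it owns and any $t'\ne t$. In a profile using this option, no constraint ends at $t$. A cycle therefore cannot use the order of $x_0$, and Lemma 4 gives Existence. Priority and Extension are immediate. IIC holds because the new option depends only on the parent of $t$. The option is not reducible when $t'$ is a foreign leaf.

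*IIC.* Use $\mathbb R^\dagger(p)$ at deployable maps and $\mathbb R^*(p)$ elsewhere. The other axioms concern one map at a time, so they follow from Theorem 1. The oracle example violates containment in $\mathbb R^\circ$. ∎

### 4.1 Dropping the Negotiable Axioms

Call an extension-closed profile *robust* if it is acyclic, and remains so whenever finitely many of its components are replaced by standard orders.

**Theorem 5.** *On the domain of deployable maps, the greatest systems satisfying Existence, Priority, Extension, and the listed further axioms are as follows.*

| Further axioms | Profiles in the greatest system |
|---|---|
| None | All robust profiles |
| Reducibility | All robust, reducible profiles |
| IIC | All robust, safe profiles |
| Reducibility and IIC | $\mathbb R^\dagger(p)$ |

*Proof.* The last row is Theorem 3. For the other rows, take a profile in a system satisfying the first three axioms, and replace finitely many components by standard orders. By Lemma 2, the result is contained componentwise in a permitted profile, and so is acyclic. Thus robustness is necessary. Under IIC, safety is necessary by Lemma 6.

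For satisfaction, we use two facts about safety.

* Standard constraints are safe. If $t\succ_x t'$ is standard, the dependency graph has a possibly empty path from $p(t')$ to $x$. It also has a path of positive length from $x$ to every other contract that $t$ touches.
* Safety passes from $t\succ_x t'$ to $t\succ_x t''$ when $t'\in T(t'')$. The dependency graph only grows, and it has a possibly empty path from $p(t'')$ to $p(t')$.

Each of the three families therefore contains $\mathbb R^*(p)$ and is preserved when one component is replaced by a standard order. This gives nonemptiness and Priority. Existence, Extension, and Reducibility in the second row hold by definition.

It remains to prove IIC for the third row. Let $t\succ_x t'$ occur in a robust, safe profile at $p$, and let a deployable $p'$ agree with $p$ on $T(t)\cup T(t')$. At $p'$, let $x$ choose $\langle t,t'\rangle$, with all other orders empty. This profile is safe by the second fact. Suppose that finitely many standard replacements create a cycle.

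By Lemma 4, the order of $x$ was kept, and the cycle uses it. All its pairs start at $t$, so a simple cycle uses exactly one of them. The rest of that cycle is a path
$$s_0\succ s_1\succ\cdots\succ s_m=t,\qquad m\ge1,\quad t'\in T(s_0),$$
in the standard orders of contracts other than $x$. Let $z\ne x$ impose its last step. Then $p'(s_{m-1})=z$, and $s_{m-1}\succ_z v$ for some $v\in T(t)$ owned by $z$. In a deployment order for $p'$, (2) gives
$$p'(t')\le_D p'(s_0)\le_D z.$$
Dependency arcs point to strictly earlier contracts, so no path of positive length leads from $p'(t')$ to $z$. Safety therefore forces $v\in T(t')\subseteq T(s_0)$. By Extension, $s_{m-1}\succ_z s_0$. This gives a cycle of standard constraints, contradicting Lemma 4. ∎

### 4.2 Tractability

A *finite description* consists of an acyclic reference graph $K$, an assignment of its calls to contracts, and, for each of these contracts, a list of pairs $(a,b)\in K^2$ with $b\notin T(a)$. By Richness, we may regard $K$ as a closed subset of $\mathbb C$. Let $p$ be the completion, with extra contract $\omega$. The relation $\succ_x$ is the union of $\langle a,b\rangle$ over the list of $x$, and is empty for contracts without a list.

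**Theorem 6.** *For finite descriptions with $p$ deployable, membership in $\mathbb R^\dagger(p)$ is decidable in polynomial time. Membership in each of the other three systems of Theorem 5 is coNP-complete, even for acyclic profiles. For general finite descriptions, deciding whether $p$ is consistent is coNP-complete.*

*Proof.* **Upper bounds.** The described relations are irreflexive and extension-closed. Transitivity need only be checked on $K$. Indeed, if $a\succ_x c\succ_x d$, then $a,c\in K$ and $c\succ_x b$ for some $b\in T(d)\cap K$; and $a\succ_x b$ implies $a\succ_x d$.

Reducibility, safety, and the condition defining $\mathbb R^\dagger$ all pass from a listed pair $(a,b)$ to every pair in $\langle a,b\rangle$. They can therefore be checked in polynomial time.

After standard replacements, any constraint starting outside $K$ belongs to $\omega$ and ends outside $K$. Every cycle thus lies in $K$. Failure of robustness is certified by a cycle, together with admissible orders for the replaced contracts that own calls in $K$. Inconsistency is certified by a conflict cycle in $K$. This gives the coNP bounds. From now on, we consider only constraints within $K$.

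**A hard cycle problem.** We use a variant of the forbidden-pairs problem of Gabow, Maheshwari, and Osterweil [GMO76]. Let $G$ be a loopless digraph whose vertices are partitioned into pairs $\{o,\bar o\}$. Call a directed cycle *good* if it contains at most one vertex of each pair.

Deciding whether a good cycle exists is NP-hard. Given a CNF formula with $m\ge2$ clauses, create hubs $h_j$, indexed modulo $m$. For every two complementary literal occurrences $e,f$, create paired vertices $[e,f]$ and $[f,e]$. For each occurrence $e$ in clause $j$, add a path from $h_j$ to $h_{j+1}$ whose interior consists of all vertices $[e,f]$. Pair each hub with a new isolated vertex. A cycle selects one occurrence from each clause, and is good exactly when no two selected occurrences are complementary.

**A switch.** In each reduction below, the pair $\{o,\bar o\}$ has one contract $X_o=X_{\bar o}$ with an empty list. It owns four calls $u_o,v_o,u_{\bar o},v_{\bar o}$. For every vertex $o$, the call $v_o$ is a leaf, $v_{\bar o}\in r(u_o)$, and $v_o\notin T(u_o)$.

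Given a standard order for $X_o$, call $o$ *open* if $u_o\succ v_o$. The constraint $u_o\succ v_{\bar o}$ is impossible by (1). The vertices $o$ and $\bar o$ cannot both be open, since Extension would give $u_o\succ u_{\bar o}\succ u_o$. Choosing $\langle u_o,v_o\rangle$ opens $o$.

**Reducible profiles.** For each vertex $o$, add a contract $L_o$ owning one leaf $\ell_o$, and put $r(u_o)=\{v_{\bar o},\ell_o\}$. Let $L_o$ list $(v_{o'},\ell_o)$ for every arc $o'\to o$. No two of its constraints compose, so this defines a profile. The profile is reducible, and the map is deployable with the contracts $L_o$ first.

If $G$ has a good cycle, open its vertices. The constraints $u_o\succ v_o\succ u_{o'}$ along its arcs $o\to o'$ form a cycle.

Conversely, suppose that standard replacements create a cycle. Replacing $L_o$ only deletes constraints, and no constraint starts at $\ell_o$. The cycle therefore alternates between steps $v_{o'}\succ u_o$, with $o'\to o$, and runs in the order of $X_o$ from $u_o$ to $v_o$ or $v_{\bar o}$. By transitivity, each run ends at $v_o$ and makes $o$ open. Hence $G$ has a cycle of open vertices, which is good.

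The profile is thus robust exactly when $G$ has no good cycle. This proves hardness for the first two rows of Theorem 5.

**Safe profiles.** Now put $r(u_o)=\{v_{\bar o}\}$. For each vertex $o$, add a contract $L_o$ owning $w_o,\ell_o,k_o$ and a contract $M_o$ owning $m_o$, where
$$r(w_o)=\{v_o\},\qquad r(\ell_o)=\emptyset,\qquad r(k_o)=r(m_o)=\{\ell_o\}.$$
The map is deployable with the $X$-contracts first, then the $L$-contracts, then the $M$-contracts. Let $L_o$ list $(w_o,m_o)$, and also $(k_o,u_{o'})$ for every arc $o\to o'$. Let $M_o$ list $(m_o,k_o)$. Again, no two constraints of one contract compose.

All listed pairs are safe. For $(w_o,m_o)$, use the dependency path $M_o\to L_o\to X_o$. For $(k_o,u_{o'})$, every call in $T(k_o)$ belongs to $L_o$. For $(m_o,k_o)$, the only call in $T(m_o)$ outside $M_o$ is $\ell_o$, which lies in $T(k_o)$.

Opening the vertices of a good cycle produces a cycle made of the paths
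$$u_o\succ w_o\succ m_o\succ k_o\succ u_{o'}.$$

For the converse, suppose that standard replacements create a cycle, and write $\Gamma_o=\{w_o,\ell_o,k_o,m_o\}$. If $L_o$ is replaced, no constraint leaves $\Gamma_o$. A cycle inside $\Gamma_o$ would have to use $m_o\succ k_o$ and return through the order of $L_o$. Transitivity and reducibility would then give $k_o\succ_{L_o}\ell_o$, contrary to (1). So the cycle avoids every $\Gamma_o$ for which $L_o$ is replaced.

Replacing $M_o$ only deletes constraints. The cycle therefore alternates between passages $w_o\succ m_o\succ k_o\succ u_{o'}$, with $o\to o'$, and runs in the order of a switch. A run starting at $u_o$ ends at $w_o$ or $w_{\bar o}$. Transitivity and reducibility give $u_o\succ v_o$ or $u_o\succ v_{\bar o}$, respectively. Only the first is possible, so we again obtain a cycle of open vertices. This proves hardness for the third row.

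In both reductions, no vertex is open before replacements are made. The described profiles are therefore acyclic.

**Consistency.** Use only the switches, with
$$r(u_o)=\{v_{\bar o}\}\cup\{v_{o'}:o'\to o\}.$$
In a conflict cycle, each $a_i$ must be some $u_{o_i}$ and each $b_i$ must be a $v$-call. The condition $b_i\notin T(a_i)$ forces $b_i=v_{o_i}$. The remaining conditions say exactly that the vertices $o_i$ form a good cycle. Hence $p$ is consistent exactly when $G$ has no good cycle. ∎

## 5 Global Ordering

We now connect the rights systems to integer priorities, and justify the phrase "up to tie-breaking." Fix an integer $\lambda_{\max}$ and a closed set $K$. A map $\lambda:K\to\mathbb Z_{\le\lambda_{\max}}$ is *monotone* if $c\in T(c')$ implies $\lambda(c)\ge\lambda(c')$. It *implements* a profile if $t\succ_x t'$ implies $\lambda(t)>\lambda(t')$ for all $t,t'\in K$. The calls of any block lie in a finite closed set.

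**Theorem 7.** *Fix an acyclic, extension-closed profile and a finite closed set $K$.*

1. *There is a pointwise greatest monotone implementation $\lambda_K$ of the profile on $K$.*
2. *Suppose the profile lies in $\mathbb R^\circ(p)$, and let $\lambda$ be any monotone implementation of its core on $K$. Sorting calls of $K$ by decreasing $\lambda$, and then by increasing trace size, respects every constraint of the profile.*
3. *Suppose $p$ is deployable and the profile lies in $\mathbb R^\dagger(p)$. Let $K\subseteq K'$ be finite, and be the sets of calls owned by two initial segments of the deployment order. Then $\lambda_{K'}$ agrees with $\lambda_K$ on $K$, and these values depend only on the orders chosen in the smaller segment.*

*Proof.* For part 1, we use the usual longest-chain labeling. Let $h(c)$ be the largest number of steps in a chain of constraints within $K$ that ends at $c$. Put $\lambda_K(c)=\lambda_{\max}-h(c)$. Every constraint strictly increases $h$, so this implements the profile.

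If $c\in T(c')$, Extension lets us replace the endpoint of any nonempty chain ending at $c$ by $c'$. Thus $h(c')\ge h(c)$, which gives monotonicity. Every implementation decreases by at least one at each step of a chain, so none can exceed $\lambda_K$.

For part 2, core constraints are respected by the first sorting key. Any other constraint $t\succ_x t'$ has $t\in T(t')$. Monotonicity gives $\lambda(t)\ge\lambda(t')$, and (1) gives $|T(t)|<|T(t')|$. Hence $t$ is placed first.

For part 3, (2) shows that a constraint ending in $K$ also starts in $K$, and is imposed by a contract in the smaller segment. Every chain ending in $K$ therefore lies in $K$ and uses only those contracts' orders. ∎

## 6 Discussion

What the five axioms imply depends on the assignments of calls that a protocol must support. Under our richness assumption, a deployment order leaves room for exactly the deference in $\mathbb R^\dagger$. Supporting every consistent assignment reduces this to callee-first tie-breaking. On finite closed sets of calls, monotone priorities implement the resulting constraints in both cases.

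**The Deployment Order.** A deployment order is not needed for the axioms to hold, but it is an easily checked certificate of consistency, a property that is coNP-complete in general. It would be useful to find efficiently recognizable domains that include common callback patterns, and to determine how much deference they permit. Mutual recursion across contracts lies outside our model.

**The Negotiable Axioms.** Unless P equals NP, both Reducibility and IIC are needed for the greatest system on deployable maps to be efficiently recognizable. This hardness concerns checking whether choices are permitted. Once an acyclic profile is given, a block can still be built by topological sorting. Smaller systems that drop one of these axioms may remain practical, and we leave their design open.
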